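\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}

\title{Exact bias correction by differential operators in analytic normal models with incidental parameters: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a multivariate normal model whose mean vector and covariance matrix are analytic functions of the same parameters, some of which change from one observation to the next. The bias of the maximum likelihood estimator of the common parameter then need not vanish. Differential operators that annihilate the density for every value of the incidental parameters give exactly unbiased estimating equations, but these may say nothing about the common parameter. We prove that informative equations of this kind exist if and only if the polynomial relations between the response and the gradient of its log-density change in every direction of the common parameter. The numbers of responses and of incidental parameters per observation are fixed but arbitrary. If the model is algebraic in the incidental parameters, the condition is a rank test on the first derivatives of the mean and the covariance. Under the condition, a local root of the equations is $\sqrt n$-consistent, asymptotically normal and has bias $O(n^{-1})$, for almost every value of the common parameter and an open dense set of limiting distributions of the covariates and incidental parameters. For algebraic models without covariates whose covariance is free of the incidental parameters, the condition is also necessary for such $\sqrt n$-estimation by any method. Applications include algebraic errors-in-variables models with unknown parametric variance functions and no replicates. The proof uses reduction modulo a prime.
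\end{abstract}

\section{Introduction}

Patriota and Lemonte (2009) obtained the second-order bias of the maximum likelihood estimator (MLE) in a normal model whose mean and covariance may depend on the same parameters in any smooth way. Their leading example is regression with errors in the variables, where they take the unobserved covariates to be normal. If those covariates are left unspecified, each observation brings parameters of its own. The model keeps its form, but the bias formula is now typically of order one, and the MLE may be inconsistent (Neyman and Scott, 1948). Removing finitely many terms of an expansion does not in general restore consistency. One needs estimating equations with no bias at all. The question is which parameterizations admit them.

Such equations are known for particular structures. Andersen (1970) and Lindsay (1982) condition on a statistic that is sufficient for the incidental parameters. Stefanski (1989) and Nakamura (1990) correct the score for additive normal errors. Chan and Mak (1985), Cheng and Schneeweiss (1998) and Kukush et al.\ (2004) treat polynomial relations in which the error covariance does not depend on the true values. Schennach and Hu (2013) identify nonlinear regressions without side information when the errors are independent of the true covariate. For logit models, moment conditions are found and counted by Dobronyi et al.\ (2021) and Honor\'e and Weidner (2025). Approximate corrections apply more widely, but need the information in each observation to grow (Amemiya and Fuller, 1988; Waterman and Lindsay, 1996; Bonhomme et al., 2024). The work closest to ours describes all unbiased estimating functions of a general model as an orthogonal complement, or as the solutions of an integral equation (Amari and Kawanabe, 1997; Bonhomme, 2012; Arga\~naraz and Escanciano, 2025; Bonhomme et al., 2026). Whether that infinite-dimensional problem has an informative solution must still be decided model by model.

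In this paper we decide it for every analytic normal model, within the class of estimating functions generated by differential operators. Let $f$ be the density of one observation. Eliminate the incidental parameters from the vector $\nabla_y\log f$ by polynomial equations. We show that informative unbiased equations exist in this class exactly when the resulting polynomial equations change in every direction of the common parameter. For models that are algebraic in the incidental parameters, this has a simple reading. With finitely many nuisance parameters, regular estimation requires that no score of interest depend \emph{linearly} on the nuisance scores. With incidental parameters, an exact correction exists if and only if no score of interest depends on them \emph{functionally}. Having more responses than incidental parameters is neither necessary nor sufficient.

Several ingredients are classical. Differential operators were used to construct unbiased estimators of zero by Wijsman (1958) and Linnik (1968), and the integration by parts is that of Stein (1981). Producing annihilating operators by counting dimensions is standard in the theory of holonomic functions (Lipshitz, 1988; Zeilberger, 1990). Such a count does not show that the operators carry information. For that we reduce the problem modulo a prime. The facts about differential operators in positive characteristic go back to Katz (1970) and Revoy (1973), and the congruence for Hermite polynomials to Carlitz (1954). The idea of using them to prove statements in characteristic zero is borrowed from Tsuchimoto (2005), Belov-Kanel and Kontsevich (2007) and Bitoun (2019).

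Section~\ref{model} specifies the model and the condition. Section~\ref{main} derives the characterization. Section~\ref{estimates} studies the resulting estimates and proves a converse that covers all estimators in a subclass of models. Section~\ref{special} works out special models, and Section~\ref{conclusion} concludes.

\section{Model specification}\label{model}

We observe independent vectors
\begin{equation}\label{Model}
Y_i\sim\mathcal N_q\bigl(\mu(\theta,z_i,\xi_i),\,\Sigma(\theta,z_i,\xi_i)\bigr),\qquad i=1,\ldots,n.
\end{equation}
Here $\theta\in\Theta\subset\R^p$ is the common parameter, the $z_i\in Z\subset\R^m$ are known covariates ($m=0$ is allowed), and the $\xi_i\in\Xi\subset\R^d$ are unknown constants. Throughout, $\Theta$, $Z$ and $\Xi$ are open and connected, $\mu$ and $\Sigma$ are real analytic, $\Sigma$ is positive definite, and $\xi\mapsto(\mu,\Sigma)$ is one-to-one for each $(\theta,z)$. The dimensions $p,q,m,d$ do not change with $n$. Let $G_n$ be the empirical distribution of the pairs $(z_i,\xi_i)$. Probability measures $G$ on $Z\times\Xi$ carry the weak topology.

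Write $f(y;\theta,z,\xi)$ for the density, $\partial_i=\partial/\partial y_i$, $\Lambda=\Sigma^{-1}$ and $b=\Lambda\mu$. Then
\begin{equation}\label{eta}
\eta=\nabla_y\log f=b-\Lambda y,\qquad
H_\alpha=\frac{\partial^\alpha f}{f}=T^\alpha 1,\qquad T_i=\partial_i+\eta_i .
\end{equation}
The $T_i$ commute because $\Lambda$ is symmetric.

An \emph{annihilator} is an operator $D=\sum_\alpha g_\alpha(y,\theta,z)\partial^\alpha$ of finite order, with coefficients polynomial in $y$ and analytic in $(\theta,z)$, such that $Df=0$ for all $(y,\theta,z,\xi)$. Let $D^*\varphi=\sum_\alpha(-\partial)^\alpha(g_\alpha\varphi)$. An \emph{exact correction} is a vector
\[
\Psi(y,z;\theta)=(D_1^*\varphi_1,\ldots,D_p^*\varphi_p)^\top,
\]
where the $D_j$ are annihilators and the $\varphi_j(y,z)$ are smooth with compact support in $\R^q\times Z$. Integration by parts gives $\Es\,\Psi(Y_i,z_i;\theta)=0$ whatever $\xi_i$ may be. The sensitivity matrix $\Gamma(\theta,G)$ has entries
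\begin{equation}\label{Gamma}
\Gamma_{jt}(\theta,G)=-\int\Es_{\theta,z,\xi}\Bigl(\frac{\partial\Psi_j}{\partial\theta_t}\Bigr)dG
=\iint\varphi_j\,D_j\frac{\partial f}{\partial\theta_t}\,dy\,dG .
\end{equation}
The first form shows that $\Gamma$ is jointly continuous in $(\theta,G)$. We call $\Psi$ \emph{informative} if $\Gamma(\theta,G)$ is nonsingular for some $(\theta,G)$.

All annihilators can be computed as least-squares residuals. Fix an order $k$. Let $A_k$ be a matrix with columns $(H_\alpha)_{|\alpha|\le k}$ evaluated at points $\xi^{(1)},\ldots,\xi^{(h)}$, where $h$ is as large as possible subject to $\Delta_k=\det(A_k^\top A_k)$ not vanishing identically in $(y,\theta,z)$. By maximality, the components of
\begin{equation}\label{residual}
\Delta_k\,\{I-A_k(A_k^\top A_k)^{-1}A_k^\top\}\,(\partial^\alpha)_{|\alpha|\le k}
\end{equation}
are annihilators. The coefficient vector of any annihilator of order at most $k$ is orthogonal to the columns of $A_k$, so it is a combination of these components wherever $\Delta_k\ne0$. The difficulty is to know whether any order $k$ gives an informative correction.

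Our answer uses $\eta$ alone. A \emph{score relation} is a polynomial $R(y,\zeta;\theta,z)$ in $(y,\zeta)\in\R^q\times\R^q$, with coefficients analytic in $(\theta,z)$, such that $R(y,\eta;\theta,z)=0$ for all $(y,\theta,z,\xi)$. For an analytic vector field $v:\Theta\to\R^p$, put $\delta_v=\sum_tv_t(\theta)\,\partial/\partial\theta_t$, and let $\delta_vR$ be obtained by differentiating the coefficients of $R$.

\medskip
\noindent{\sc Condition (S).} \emph{If $\delta_vR$ is a score relation for every score relation $R$, then $v\equiv0$.}
\medskip

Let $L$ be the fraction field of the ring of analytic functions on $\Theta\times Z\times\Xi$, and let $K\subset L$ be that of the analytic functions on $\Theta\times Z$. The model is \emph{algebraic in $\xi$} if the entries of $\mu$ and $\Sigma$ are algebraic over $K(\xi)$. This allows rational functions and roots of $\xi$, and leaves the dependence on $(\theta,z)$ free. As in Patriota and Lemonte (2009), we write $a$ and $C$ for first derivatives:
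\[
a_j=\frac{\partial\mu}{\partial\xi_j},\qquad C_j=\frac{\partial\Sigma}{\partial\xi_j},\qquad a_v=\delta_v\mu,\qquad C_v=\delta_v\Sigma .
\]
Let $r$ be the largest rank of $M=(a_1+C_1w,\ldots,a_d+C_dw)$ over all $(\theta,z,\xi)$ and $w\in\R^q$.

\begin{proposition}\label{rank}
Suppose that the model is algebraic in $\xi$. Then (S) fails if and only if there is an analytic $v\not\equiv0$ with
\begin{equation}\label{ranktest}
\mathrm{rank}\,(M,\;a_v+C_vw)\le r\qquad\text{for all }(\theta,z,\xi,w).
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $R(y,\eta)=0$ gives $(\delta_vR)(y,\eta)=-\nabla_\zeta R(y,\eta)^\top\delta_v\eta$. A vector $u\in L(y)^q$ is orthogonal to all these gradients if and only if some $K(y)$-derivation from $K(y,\eta)$ to $L(y)$ sends $\eta$ to $u$. In characteristic zero such a derivation extends to $K(y,\xi,b,\Lambda)$. That field is algebraic over $K(y,\xi)$, so the extension is a combination of the $\partial/\partial\xi_j$. Hence $\delta_v$ preserves the score relations if and only if $\delta_v\eta$ lies in the $L(y)$-span of the $\partial\eta/\partial\xi_j$. With $w=\Lambda(y-\mu)$ we have $\partial\eta/\partial\xi_j=\Lambda(a_j+C_jw)$ and $\delta_v\eta=\Lambda(a_v+C_vw)$, which gives \eqref{ranktest}.
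\end{proof}

The vectors $\partial\eta/\partial\xi_j$ and $\delta_v\eta$ are the $y$-gradients of the scores $\partial\log f/\partial\xi_j$ and $\delta_v\log f$. Thus \eqref{ranktest} is the functional dependence mentioned in the Introduction.

\section{Exact corrections for $\theta$}\label{main}

Substituting $\partial$ for $\zeta$ in a score relation does not usually give an annihilator, because $H_\alpha-\eta^\alpha$ involves $\Lambda$, and $\Lambda$ may depend on $\xi$. We shall show that the two kinds of relation nevertheless move in the same directions.

Up to Proposition~\ref{key} the argument is algebraic. We let $L$ be any field of characteristic zero, take $b\in L^q$ and a symmetric matrix $\Lambda$ over $L$, and define $\eta$ and $H_\alpha$ by \eqref{eta}, with $y_1,\ldots,y_q$ indeterminates and $\partial_iL=0$. For any subfield $K\subset L$, define the spaces of finitely supported families in $K(y)$
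\[
J_K=\Bigl\{(g_\alpha):\sum g_\alpha\eta^\alpha=0\Bigr\},\qquad
I_K=\Bigl\{(g_\alpha):\sum g_\alpha H_\alpha=0\Bigr\}.
\]
Let $\rho_K$ be the transcendence degree of $K(y,\eta)$ over $K(y)$, and let $h_K(k)$ be the dimension of the $K(y)$-span of $\{H_\alpha:|\alpha|\le k\}$. A derivation of $K$ acts on $K(y)$, killing $y$, and on families term by term.

We use two standard facts.

\smallskip
\noindent(F1) In a finitely generated domain of transcendence degree $\rho$ over a field, the polynomials of degree at most $k$ in the generators span a space whose dimension is of exact order $k^\rho$.

\smallskip
\noindent(F2) Let some derivations of $K$ have common kernel $K_0$. A subspace of $K(y)^N$ that is stable under them has a basis in $K_0(y)^N$. Indeed, the derivative of a vector of the reduced echelon basis lies in the subspace and vanishes in every pivot position, so it is zero. In particular, if the derivations preserve $I_K$, then $h_K=h_{K_0}$.

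\smallskip
We next set up the reduction. Let $K'\subset L$ be finitely generated over $\Q$, let $\eta_1,\ldots,\eta_\rho$ be algebraically independent over $K'(y)$, and put $N=K'(b,\Lambda,y)$. The field $N$ is generated over $\Q(y)$ by elements of $L$. So any transcendence basis of $K'$ extends to a set $s\subset N\cap L$ for which
\[
\cB=(s,\,y,\,\eta_1,\ldots,\eta_\rho)
\]
is a transcendence basis of $N$ over $\Q$. Let $e=[N:\Q(\cB)]$. For $x\in\cB$, let $\dd_x$ be the derivation of $N$ that sends $x$ to $1$ and the other elements of $\cB$ to $0$.

\begin{lemma}\label{reduction}
Fix finitely many nonzero elements of $N$. For every large prime $\ell$ there is a discrete valuation ring $\cO$, with fraction field $N$, maximal ideal $\ell\cO$ and residue field $E$, such that:
\begin{enumerate}
\item[(i)] the given elements are units, and $\cO$ contains $\cB$ and the entries of $b$ and $\Lambda$;
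\item[(ii)] $E$ is a separable extension, of degree $e'\le e$, of the rational function field $\F_\ell(\cB)$;
\item[(iii)] if $\cB'\subset\cB$, an element of $\cO$ that is algebraic over $\Q(\cB')$ has a residue that is algebraic over $\F_\ell(\cB')$;
\item[(iv)] the $\dd_x$ and the $\partial_i$ preserve $\cO$, and on $E$ we have $\partial_i^\ell=0$ and $T_i^\ell=\eta_i^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cO_0$ be the localization of $\mathbb Z[\cB]$ at $(\ell)$. Let $u$ be a primitive element of $N$ over $\Q(\cB)$, with monic minimal polynomial $P$. For large $\ell$, the coefficients of $P$ lie in $\cO_0$ and its discriminant is a unit. Then $\cO_0[u]/(\ell)$ is a product of separable extensions of $\F_\ell(\cB)$. Take for $\cO$ the localization of $\cO_0[u]$ at a maximal ideal. This gives (ii). Any fixed element of $N$ lies in $\cO_0[u]$ for large $\ell$, which gives (i). For (iii), reduce an equation over $\mathbb Z[\cB']$ whose coefficients are not all divisible by $\ell$.

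The $\dd_x$ preserve $\cO$ because $P'(u)$ is a unit. So does $\partial_i=\dd_{y_i}-\sum_{j\le\rho}\Lambda_{ij}\dd_{\eta_j}$. On $E$, the map $\partial_i^\ell$ is a derivation that kills $\cB$, so it is zero by separability. Finally, $[\partial_i,\eta_i]=-\Lambda_{ii}$ commutes with $\partial_i$ and $\eta_i$, and therefore
\[
T_i^\ell=\sum_{j_1+j_2+2j_3=\ell}\frac{\ell!}{j_1!\,j_2!\,j_3!\,2^{j_3}}(-\Lambda_{ii})^{j_3}\eta_i^{j_1}\partial_i^{j_2}.
\]
For odd $\ell$, only $\eta_i^\ell$ and $\partial_i^\ell$ survive modulo $\ell$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{rigidity}
Let $K_0\subset K\subset L$ and $\rho_{K_0}=\rho_K$. Then every derivation $\delta$ of $K$ that vanishes on $K_0$ preserves $I_K$.
\end{lemma}

\begin{proof}
Let $\rho=\rho_K$ and $(g_\alpha)\in I_K$. Order the coordinates so that $\eta_1,\ldots,\eta_\rho$ are algebraically independent over $K(y)$. By hypothesis, every $\eta_i$ is algebraic over $K_0'(y,\eta_1,\ldots,\eta_\rho)$ for some finitely generated $K_0'\subset K_0$. Choose a finitely generated $K'$ with $K_0'\subset K'\subset K$ and $g_\alpha\in K'(y)$ for all $\alpha$. Form $\cB$ with $s=(c,t)$, where $c$ is a transcendence basis of $K_0'$.

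On $K'(y)$, the derivation $\delta$ is a linear combination of the $\dd_{t_j}$. It is therefore enough to prove that
\[
W=\sum_\alpha(\dd_{t_j}g_\alpha)H_\alpha
\]
is zero for each $j$. Suppose that it is not. Apply Lemma~\ref{reduction} with an odd prime $\ell>e$, so that $W$ is a unit and all the $g_\alpha$ lie in $\cO$. From now on we work in $E$.

Let $X$ be the algebraic closure of $\F_\ell(c,y,\eta_1,\ldots,\eta_\rho)$ in $E$. It contains every $\eta_i$, by (iii). Writing $X^\ell$ and $E^\ell$ for the fields of $\ell$th powers, put
\[
E_1=X^\ell(c,y)\ \subset\ E_2=E^\ell(c,t,y).
\]
Both fields are stable under the $\partial_i$. By (ii), the monomials in $\cB$ with exponents below $\ell$ form a basis of $E$ over $E^\ell$. Also $[X:X^\ell]=\ell^{|c|+q+\rho}$, since $X$ is finitely generated over $\F_\ell$. Hence
\[
[X:E_1]=[E:E_2]=\ell^\rho ,
\]
and $E_2$ is the common kernel of $\dd_{\eta_1},\ldots,\dd_{\eta_\rho}$. In particular $g_\alpha\in E_2$.

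\smallskip
\emph{Step 1: the $E_1$-span of all the $H_\alpha$ has dimension at most $\ell^\rho$.}
Introduce an indeterminate $\tau$ and put $H^\tau_\alpha=(\tau\partial+\eta)^\alpha1$. Consider a nonzero finite sum
\[
u=\sum_\alpha m_\alpha H^\tau_\alpha=\tau^\nu u_\nu+\tau^{\nu+1}u_{\nu+1}+\cdots,\qquad m_\alpha\in E_1[\tau].
\]
We claim that $u_\nu\in X$.

Let $V=E[x_1,\ldots,x_q]/(x_1^\ell,\ldots,x_q^\ell)$. The truncated Taylor map
\[
\pi(g)=\sum_{0\le\beta_1,\ldots,\beta_q<\ell}\frac{\partial^\beta g}{\beta!}\,x^\beta
\]
is a ring homomorphism from $E$ to $V$. It satisfies $\pi\partial_i=\partial_{x_i}\pi$, because $\partial_i^\ell=0$. Since $\pi(\eta)=\eta-\Lambda x$, we obtain
\[
\pi(u)=P(x,\tau\partial_x-\Lambda x,\tau)\,1,\qquad
P(x,\zeta,\tau)=\sum_\alpha\pi(m_\alpha)(\zeta+\eta)^\alpha ,
\]
where the powers of $x$ stand to the left. The coefficients of $P$ lie in $X$.

Give weight one to $x$ and $\zeta$, and weight two to $\tau$. Each component of $\tau\partial_x-\Lambda x$ raises the weight by one, and the part of $\pi(u)$ of weight $2\nu$ is $\tau^\nu u_\nu$. Let $Q(x,\zeta)$ be the part of $P$ of weight $2\nu$, evaluated at $\tau=1$. Then
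\[
Q(x,\partial_x-\Lambda x)\,1=u_\nu .
\]
Let $\mathcal E\in V$ be the product of the truncated exponentials $\sum_{k<\ell}o^k/k!$ over the monomial terms $o$ of $-x^\top\Lambda x/2$. For each such term, $o^{\ell-1}\partial_{x_i}o=0$ in $V$. Thus $\partial_x\mathcal E=-(\Lambda x)\mathcal E$, and so
\[
Q(x,\partial_x)\,\mathcal E=u_\nu\,\mathcal E .
\]
Now $\mathcal E\ne0$, and the matrix of $Q(x,\partial_x)$ in the monomial basis of $V$ has entries in $X$. Its eigenvalue $u_\nu$ is therefore algebraic over $X$, and hence lies in $X$. This proves the claim.

Suppose that $h$ of the $H^\tau_\alpha$, all of degree at most $k_0$ in $\tau$, are independent over $E_1(\tau)$. Their combinations with coefficients of degree below $k$ form an $E_1$-space of dimension $hk$. Filter this space by the order of vanishing at $\tau=0$. By the claim, $hk\le(k+k_0)\ell^\rho$ for every $k$, so $h\le\ell^\rho$. Any $\ell^\rho+1$ of the $H^\tau_\alpha$ thus satisfy a nontrivial relation over $E_1[\tau]$. Removing common factors $\tau-1$ and setting $\tau=1$ completes Step 1.

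\smallskip
\emph{Step 2: the $E_2$-span $U$ of all the $H_\alpha$ has dimension at least $\ell^\rho$.}
Let $F=\F_\ell(s,y_{\rho+1},\ldots,y_q)$ and $E_0=F(y_i^\ell,\eta_i^\ell:i\le\rho)\subset E_2$. The operators $y_i$ and $T_i$, $i\le\rho$, preserve $U$ and make it a module over the Weyl algebra in $\rho$ variables over $F$. That algebra is a domain, and it is free of rank $\ell^{2\rho}$ over the central polynomial ring generated by the $y_i^\ell$ and $T_i^\ell$. By (iv), these central generators act as the algebraically independent elements $y_i^\ell$ and $\eta_i^\ell$.

Inverting the nonzero elements of this central ring gives a domain of dimension $\ell^{2\rho}$ over $E_0$. It is therefore a division ring, and $U$ is a vector space over it. So $\ell^{2\rho}$ divides $\dim_{E_0}U$. Since $[E:E_0]=e'\ell^{2\rho}$, we also have $\dim_{E_0}U=e'\ell^\rho\dim_{E_2}U$. As $e'<\ell$ and $U\ne0$, Step 2 follows.

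\smallskip
\emph{Step 3.} Choose an $E_1$-basis $H_{\alpha_1},\ldots,H_{\alpha_h}$ of the span in Step 1. It generates $U$ over $E_2$, so the two steps force it to be independent over $E_2$. Write $H_\alpha=\sum_im_{\alpha i}H_{\alpha_i}$ with $m_{\alpha i}\in E_1$. From $\sum g_\alpha H_\alpha=0$ we get $\sum_\alpha g_\alpha m_{\alpha i}=0$ for every $i$. The derivation $\dd_{t_j}$ kills $E_1$, so $\sum_\alpha(\dd_{t_j}g_\alpha)m_{\alpha i}=0$ as well. Hence $W=0$ in $E$, although $W$ is a unit of $\cO$. This is a contradiction.
\end{proof}

We can now count the independent derivatives of the density.

\begin{lemma}\label{growth}
For every subfield $K\subset L$, $h_K(k)$ is of exact order $k^{\rho_K}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $\rho=\rho_K$, with $\eta_1,\ldots,\eta_\rho$ algebraically independent over $K(y)$.

For the upper bound, complete $\eta_1,\ldots,\eta_\rho$ to a transcendence basis of $K(b,\Lambda,y)$ over $K(y)$, using a set $t$ of entries of $b$ and $\Lambda$. Then $\rho_{K(t)}=\rho$. By Lemma~\ref{rigidity}, the derivations $\partial/\partial t_j$ preserve $I_{K(t)}$, so $h_K=h_{K(t)}$ by (F2). The domain $K(t)[b,\Lambda]$ has transcendence degree $\rho$ over $K(t)$, and $H_\alpha$ is a polynomial of degree at most $|\alpha|$ in $(b,\Lambda)$ with coefficients in $\mathbb Z[y]$. By (F1), $h_K(k)=O(k^\rho)$.

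For the lower bound, let $K'\subset K$ be finitely generated and contain the coefficients of a finite set of generators of the ideal of relations of $(b,\Lambda)$ over $K$. Then $K[b,\Lambda]=K\otimes_{K'}K'[b,\Lambda]$, so $h_K=h_{K'}$. Fix one prime $\ell$ as in Lemma~\ref{reduction}. By (iv), $H_{\ell\gamma}=\eta^{\ell\gamma}$ in $E$.

Suppose that $\sum_\gamma g_\gamma H_{\ell\gamma}=0$ is a nontrivial relation over $K'(y)$, with $\gamma$ supported in the first $\rho$ coordinates. Multiply by a power of $\ell$ so that all the $g_\gamma$ lie in $\cO$ and one is a unit. By (iii), their residues are algebraic over $\F_\ell(s,y)$. The relation $\sum g_\gamma\eta^{\ell\gamma}=0$ in $E$ then contradicts the algebraic independence of $\cB$. Therefore $h_K(k)\ge\binom{\lfloor k/\ell\rfloor+\rho}{\rho}$.
\end{proof}

\begin{proposition}\label{key}
A derivation $\delta$ of $K$ preserves $I_K$ if and only if it preserves $J_K$.
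\end{proposition}

\begin{proof}
Let $K_0=\ker\delta$. We show that each property is equivalent to $\rho_{K_0}=\rho_K$.

If $\delta$ preserves $I_K$, the equality follows from (F2) and Lemma~\ref{growth}. The converse is Lemma~\ref{rigidity}.

If $\delta$ preserves $J_K$, the equality follows from (F2) and (F1). Conversely, assume the equality. A transcendence basis $\eta_1,\ldots,\eta_\rho$ of $K(y,\eta)$ over $K(y)$ is then also one of $K_0(y,\eta)$ over $K_0(y)$. Extend $\delta$ to $K(y,\eta)$ by making it zero on $y$ and on this basis. The extension kills every $\eta_i$, because $\eta_i$ is algebraic over $K_0(y,\eta_1,\ldots,\eta_\rho)$. Applying it to $\sum g_\alpha\eta^\alpha=0$ gives $\sum(\delta g_\alpha)\eta^\alpha=0$.
\end{proof}

We return to model \eqref{Model} and to the fields $K\subset L$ of Section~\ref{model}. After clearing denominators, $J_K$ consists of the score relations and $I_K$ of the annihilators. Differentiating $Df=0$ gives $(\delta_vD)f=-D\delta_vf$. By Proposition~\ref{key}, for every analytic vector field $v$,
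\begin{equation}\label{bridge}
\delta_v\text{ preserves the score relations}\iff D\delta_vf\equiv0\text{ for every annihilator }D.
\end{equation}

Suppose first that (S) fails, and take $v\not\equiv0$ satisfying \eqref{bridge}. By \eqref{Gamma}, every exact correction has $\Gamma(\theta,G)v(\theta)=0$. Since $v\ne0$ on a dense set, $\det\Gamma$ vanishes identically.

More is true. Almost every $(y_0,\theta,z)$ has $\Delta_k\ne0$ for all $k$. Fix such a point, and fix $\xi$ and $k$. Because the operators \eqref{residual} kill $\delta_vf$, there are constants $c_j$ with
\[
\delta_vf(y;\theta,z,\xi)-\sum_jc_jf(y;\theta,z,\xi^{(j)})=O(|y-y_0|^{k+1}).
\]
Let $\psi(y)$ be any function with $|\psi|\le1$ that vanishes for $|y-y_0|>\varepsilon$ and has mean zero at $(\theta,z)$ for every value of the incidental parameter. Then, uniformly in $\psi$,
\begin{equation}\label{flat}
\int\psi\,\delta_vf\,dy=O(\varepsilon^{k})\quad\text{as }\varepsilon\to0,\qquad\text{for every }k.
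\end{equation}

Suppose now that (S) holds, and let $\mathcal U\subset\R^q$ be open and nonempty. Consider the row vectors $D\,\partial f/\partial\theta^\top$, indexed by $(D,y,z,\xi)$, as analytic functions of $\theta$. By \eqref{bridge}, they have rank $p$ over the fraction field of the analytic functions on $\Theta$. Hence $p$ of them, indexed by $(D_j,y^{(j)},z^{(j)},\xi^{(j)})$, are linearly independent at some point $\theta_1$. Let $G^*$ be uniform on the distinct pairs among the $(z^{(j)},\xi^{(j)})$.

Let a constant vector $v\in\R^p$ satisfy $\iint\varphi D\delta_vf\,dy\,dG^*=0$ at $\theta_1$, for every annihilator $D$ and every test function $\varphi$ supported in $\mathcal U\times Z$. For each $z$, the sum of $D\delta_vf$ over the atoms of $G^*$ with that covariate value vanishes on $\mathcal U$, and hence on $\R^q$. Its terms are polynomials times distinct normal densities, and such densities are linearly independent over the polynomials. So each term vanishes, and $v=0$.

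We can therefore choose $p$ pairs $(D,\varphi)$ for which $\Gamma(\theta_1,G^*)$ is nonsingular. The function $\det\Gamma(\cdot,G^*)$ is analytic, so it is nonzero on an open set $\Theta_0$ whose complement is Lebesgue null. For $\theta\in\Theta_0$ and any $G$, the determinant of $\Gamma(\theta,(1-t)G+tG^*)$ is a nonzero polynomial in $t$ of degree at most $p$. The open set of $G$ with $\det\Gamma(\theta,G)\ne0$ is therefore dense. This establishes our main result.

\begin{theorem}\label{characterization}
For the analytic normal model \eqref{Model}, with any $q$ and $d$, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition (S) holds.
\item[(b)] An informative exact correction exists.
\item[(c)] For every nonempty open $\mathcal U\subset\R^q$, there are an exact correction vanishing for $y\notin\mathcal U$ and an open set $\Theta_0\subset\Theta$ with null complement such that, for each $\theta\in\Theta_0$, the matrix $\Gamma(\theta,G)$ is nonsingular on an open dense set of $G$.
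\end{enumerate}
If (S) fails, there is an analytic $v\not\equiv0$ for which \eqref{flat} holds at almost every $(y_0,\theta,z)$ and every $\xi$.
\end{theorem}

Theorem~\ref{characterization} says when the search over $k$ in \eqref{residual} will succeed. In algebraic models, Proposition~\ref{rank} settles this from first derivatives alone. Part (c) shows that the observations falling in any fixed open set suffice. The last statement applies to estimating functions of any form. If (S) fails, those supported in a small ball have a sensitivity in the direction $v$ that is smaller than every power of the radius.

The equivalence does not extend to general families with algebraic scores. Let $y$ range over the unit ball of $\R^3$, with density proportional to $|y-\theta\xi|^{-1}$, where $|\xi|=1$ and $\theta>1$. The relation $\bigl||\eta|^2y+\eta\bigr|^2=\theta^2|\eta|^4$ changes with $\theta$. However, signed mixtures over $\xi$ produce every harmonic polynomial. An annihilator therefore kills every harmonic function, including $\partial f/\partial\theta$.

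\section{Biases of the corrected estimates}\label{estimates}

Say that $\theta$ is \emph{locally $\sqrt n$-estimable} at $(\theta_0,G)$ if there are estimators $\widetilde\theta_n$ such that $\sqrt n(\widetilde\theta_n-\theta_n)$ is tight along every triangular array with true values $\theta_n\to\theta_0$ and $G_n\to G$. Both limits may be approached arbitrarily slowly.

Let $\Psi$ be an exact correction with $\Gamma=\Gamma(\theta_0,G)$ nonsingular, and consider such an array. Put
\[
\Psi_n(\theta)=\frac1n\sum_{i=1}^n\Psi(Y_i,z_i;\theta),\qquad \Gamma_n=\Gamma(\theta_n,G_n),\qquad
\Omega=\int\Es_{\theta_0,z,\xi}(\Psi\Psi^\top)\,dG,
\]
with $\Psi$ evaluated at $\theta_0$ in $\Omega$. Then $\Es\Psi_n(\theta_n)=0$ and $\Es\Psi_n'(\theta_n)=-\Gamma_n\to-\Gamma$. Near $\theta_0$, the function $\Psi$ and its first two $\theta$-derivatives are bounded uniformly in $(y,z)$.

We can thus choose a closed ball $\mathbb B$ centered at $\theta_0$, and then $\varepsilon>0$, with the following property. For large $n$, on the event
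\[
\mathcal A_n=\{|\Psi_n(\theta_n)|\le\varepsilon,\ \|\Psi_n'(\theta_n)+\Gamma_n\|\le\varepsilon\},
\]
the map $\theta\mapsto\theta+\Gamma^{-1}\Psi_n(\theta)$ sends $\mathbb B$ into itself and has Lipschitz constant at most $1/2$. By Hoeffding's inequality, $\mathcal A_n$ fails with exponentially small probability.

Let $\widetilde\theta_n$ be a measurable minimizer of $|\Psi_n|$ on $\mathbb B$. On $\mathcal A_n$ it is the unique root in $\mathbb B$, and $|\widetilde\theta_n-\theta_n|\le2|\Gamma^{-1}\Psi_n(\theta_n)|$. Write
\[
\widetilde\theta_n-\theta_n=\Gamma_n^{-1}\Psi_n(\theta_n)+r_n .
\]
The remainder $r_n$ is bounded. By Taylor's formula, on $\mathcal A_n$ it is at most a constant times $|\Psi_n(\theta_n)|^2+|\Psi_n(\theta_n)|\,\|\Psi_n'(\theta_n)+\Gamma_n\|$. Hence $\Es|r_n|=O(n^{-1})$. The leading term has mean exactly zero, and the Lindeberg theorem applies to it because its summands are bounded. We have proved the following.

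\begin{theorem}\label{rootn}
Assume (S), and take $\Psi$ and $\Theta_0$ from Theorem~\ref{characterization}(c). For every $\theta_0\in\Theta_0$ and every $G$ in the open dense set where $\Gamma(\theta_0,G)$ is nonsingular, $\theta$ is locally $\sqrt n$-estimable. Along every array with $\theta_n\to\theta_0$ and $G_n\to G$, the local estimator $\widetilde\theta_n$ satisfies
\[
\sqrt n(\widetilde\theta_n-\theta_n)\stackrel{d}{\longrightarrow}\mathcal N_p(0,\Gamma^{-1}\Omega\Gamma^{-\top}),\qquad
\Es(\widetilde\theta_n)-\theta_n=O(n^{-1}).
\]
\end{theorem}

The bias thus has the same order as in a model with finitely many parameters. The statement is local because (S) does not rule out global symmetries such as $\theta\mapsto-\theta$. If a consistent estimator is available, the root nearest to it has the same limiting distribution. Confidence sets need no identification at all. By Hoeffding's inequality, the set of $\theta$ satisfying
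\[
|\Psi_{n,j}(\theta)|\le\|\Psi_j(\cdot,\cdot\,;\theta)\|_\infty\{2n^{-1}\log(2p/\alpha)\}^{1/2},\qquad j=1,\ldots,p,
\]
has coverage at least $1-\alpha$ for every $n$, $\theta$ and $\xi_1,\ldots,\xi_n$.

We now prove a converse for all estimators in the classical functional relationship model. Assume that there are no covariates, that $\Sigma$ does not depend on $\xi$, and that $\mu$ is algebraic in $\xi$. Suppose that (S) fails, and take $v$ from Proposition~\ref{rank}. For almost every $\theta_0$ we have $v(\theta_0)\ne0$, and $(a_1,\ldots,a_d)$ has rank $r$ on a nonempty open set $\Xi_0$. On $\Xi_0$, by \eqref{ranktest}, the vector $a_v$ and the columns of the constant matrix $C_v$ lie in the span of $a_1,\ldots,a_d$.

Let $G$ have a Lebesgue density and compact support. For bounded $h(\xi)$, write $f_h=\int fh\,dG$, so that $f_1$ is the mixture density. Let $\psi\in L^2(f_1)$ be orthogonal to every $f_h/f_1$, and let $\Phi(u)$ be the mean of $\psi$ under $\mathcal N_q(u,\Sigma)$. Since $f_1(y)\ge c\exp(-y^\top\Lambda y/2-c'|y|)$ for some positive constants, the Cauchy--Schwarz inequality shows that $\Phi$ is finite and analytic on $\R^q$. Orthogonality gives $\Phi(\mu(\xi))=0$ for $G$-almost every $\xi$, and hence for every $\xi$.

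Differentiating in $\xi$ gives $a_v^\top\nabla\Phi=0$ on $\mu(\Xi_0)$. It also gives $u^\top\nabla\Phi=0$ there for every fixed $u$ in the column space of $C_v$. The same argument applied to $u^\top\nabla\Phi$ gives $u^\top(\nabla^2\Phi)u=0$. By the spectral decomposition of $C_v$,
\[
\int\psi\,\delta_vf\,dy=a_v^\top\nabla\Phi(\mu)+\tfrac12\tr\{C_v\nabla^2\Phi(\mu)\}=0
\]
on $\Xi_0$, and by analyticity on $\Xi$. So $\delta_vf_1/f_1$ lies in the closure of the functions $f_h/f_1$ in $L^2(f_1)$.

For each $\kappa>0$ there is therefore a bounded $h$ for which $(\delta_vf_1+f_h)/f_1$ has norm below $\kappa^{-2}$. Centering $h$ only decreases this norm, so we may take $\int h\,dG=0$. The mixtures along the path $(\theta_0+tv(\theta_0),(1+th)G)$ have scores bounded by a multiple of $1+|y|^2$ for small $t$. Their Fisher information is continuous in $t$ and is below $\kappa^{-4}$ near $t=0$. The Hellinger distance between samples of size $n$ at $t=0$ and at $t=\kappa/\sqrt n$ is thus at most $\kappa^{-1}$ for large $n$.

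Let $\kappa=\kappa_n\to\infty$ so slowly that this bound persists and $\kappa_n(1+\|h_n\|_\infty)/\sqrt n\to0$. Under both sequences of laws, the empirical distribution of the sampled $\xi_i$ tends to $G$ almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma. Conditioning on the $\xi_i$ shows that a locally $\sqrt n$-consistent estimator would distinguish the two sequences with error tending to zero. This is impossible, since their Hellinger distance tends to zero. The measures $G$ considered here are dense, so together with Theorem~\ref{rootn} we obtain the following.

\begin{theorem}\label{converse}
Suppose that there are no covariates, that $\Sigma$ is free of $\xi$ and that $\mu$ is algebraic in $\xi$. Then (S) holds if and only if, for almost every $\theta_0$, the parameter is locally $\sqrt n$-estimable at $(\theta_0,G)$ for an open dense set of $G$. If (S) fails, then for almost every $\theta_0$ it is not locally $\sqrt n$-estimable at any compactly supported $G$ that has a density.
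\end{theorem}

\section{Special models}\label{special}

We begin with the heteroscedastic errors-in-variables model
\[
Y_i\sim\mathcal N(g(x_i),s_1(x_i)),\qquad X_i\sim\mathcal N(x_i,s_2(x_i)),
\]
with independent errors and arbitrary constants $x_i$. The functions $g$, $s_1$ and $s_2$ depend on $(\theta,z)$ and are algebraic in $x$. Assume that $\partial g/\partial x\not\equiv0$. Assume also that, at some $\theta$, the $p$ derivatives of $(g,s_1,s_2)$ with respect to $\theta$ are linearly independent functions of $(z,x)$. With primes for $\partial/\partial x$ and dots for $\delta_v$, the matrix in \eqref{ranktest} has determinant
\[
(g'+s_1'w_1)\dot s_2w_2-(1+s_2'w_2)(\dot g+\dot s_1w_1).
\]
If this vanishes identically, the coefficients of $1$, $w_1$ and $w_2$ give in turn $\dot g=0$, $\dot s_1=0$ and $\dot s_2=0$. Hence $v\equiv0$, and (S) holds.

Theorem~\ref{rootn} therefore applies to the regression curve and to both variance functions, with no replicates, instruments or known variances. This covers Michaelis--Menten curves with variances of the form $\sigma_0^2+\sigma_1^2x^2$. It also covers the example of Patriota and Lemonte (2009), in which $g=\alpha+\beta x+\exp(\gamma z)$, $s_1=\sigma^2\exp(\lambda z)$ and $s_2=\sigma_u^2$, now with the $x_i$ unspecified and $\sigma_u^2$ unknown.

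The operators can be simple. Take $g=\alpha+\beta x$, $s_1=\lambda_1g$ and $s_2=\lambda_2x$, with $x$ and $g$ positive. Then $(1-\lambda_1\partial_Y)f=(Y/g)f$ and $(1-\lambda_2\partial_X)f=(X/x)f$, so
\[
D=Y(1-\lambda_2\partial_X)-\{\alpha(1-\lambda_2\partial_X)+\beta X\}(1-\lambda_1\partial_Y)
\]
is an annihilator.

The straight line with two unknown constant variances shows that both exceptional sets in Theorem~\ref{rootn} are needed. If $G$ is normal, the slope is not identified (Reiers\o l, 1950). If $\beta=0$, then $\sigma_u^2$ is not identified at any $G$ with a normal convolution factor, and such $G$ are dense.

Our second model is a short panel. Each unit follows a stationary normal autoregression of order one, with its own mean $\nu_i$, variance $s_i$ and correlation $\phi_i\in(0,1)$. It is observed at $q\ge2$ consecutive times, with independent normal errors of common variance $\theta$. Thus $\mu=\nu1_q$ and $\Sigma=s(\phi^{|j-k|})_{jk}+\theta I_q$. At $w=(1,0,\ldots,0)^\top$, the columns in \eqref{ranktest} with $v=1$ are
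\[
(1,1,1,1,\ldots),\quad(1,\phi,\phi^2,\phi^3,\ldots),\quad s(0,1,2\phi,3\phi^2,\ldots),\quad(1,0,0,0,\ldots).
\]
For $q\le3$, the first three already have rank $q$. For $q\ge4$, the leading $4\times4$ minor equals $\pm s\phi^2(1-\phi)^2$. An informative exact correction for the error variance thus exists if and only if there are at least four periods.

Next, incidental parameters may outnumber the responses. Consider a factor model in which each unit has its own factor space. Let $\mu=0$ and $\Lambda=\lambda_1P+\lambda_2(I_q-P)$, where $0<\lambda_1<\lambda_2$ are common and $P$ is an incidental orthogonal projection of rank $k$, with $0<k<q$. In local coordinates $d=k(q-k)$, which can be about $q^2/4$. The polynomial $R=(\zeta+\lambda_1y)^\top(\zeta+\lambda_2y)$ is a score relation, and
\[
(\delta_vR)(y,\eta)=(\lambda_2-\lambda_1)\{v_1y^\top Py-v_2y^\top(I_q-P)y\}.
\]
Hence (S) holds. One annihilator is $\sum_j(\partial_j+\lambda_1y_j)(\partial_j+\lambda_2y_j)-k(\lambda_2-\lambda_1)$. Its last term is $(\lambda_2-\lambda_1)\tr P$, which turns out not to depend on $P$. This is the simplest instance of the eigenvalue argument in Lemma~\ref{rigidity}.

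Finally, $d<q$ does not imply (S). For the straight line with an unrestricted common error covariance, \eqref{ranktest} holds with $a_v=0$ and $C_v=(\beta,1)^\top(\beta,1)$. For the power law $\mu=(x^\theta,x)^\top$ with $x>0$ and $\Sigma=I_2$, there is no nonzero score relation, because $x$ and $x^\theta$ are algebraically independent for irrational $\theta$. So (S) fails although \eqref{ranktest} has no solution, and algebraicity cannot be dropped from Proposition~\ref{rank}.

\section{Conclusions}\label{conclusion}

For analytic normal models with incidental parameters, condition (S) is necessary and sufficient for differential operators to give informative unbiased estimating equations. When the model is algebraic in the incidental parameters, it can be checked from the same first derivatives of $\mu$ and $\Sigma$ that enter the Fisher information. Outside exceptional sets that cannot in general be avoided, the resulting local estimator is asymptotically normal at the rate $\sqrt n$ and has bias $O(n^{-1})$.

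The results have limits. We have not shown that the estimators are efficient, and we give no bound on the order of the operators. Outside the setting of Theorem~\ref{converse}, estimating functions that are not generated by differential operators can succeed when (S) fails. For instance, $\mathcal N(\theta,\xi)$ has no nonzero score relation, yet $\mathrm{sign}(Y-\theta)$ is unbiased and informative. A general criterion for such functions remains open.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Amari, S., Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. \emph{Bernoulli} 3, 29--54.

Amemiya, Y., Fuller, W.A. (1988). Estimation for the nonlinear functional relationship. \emph{Ann. Statist.} 16, 147--160.

Andersen, E.B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Statist. Soc. B} 32, 283--301.

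Arga\~naraz, F., Escanciano, J.C. (2025). Debiased machine learning for unobserved heterogeneity: high-dimensional panels and measurement error models. arXiv:2507.13788.

Belov-Kanel, A., Kontsevich, M. (2007). The Jacobian conjecture is stably equivalent to the Dixmier conjecture. \emph{Mosc. Math. J.} 7, 209--218.

Bitoun, T. (2019). On the $p$-supports of a holonomic $\mathcal D$-module. \emph{Invent. Math.} 215, 779--818.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S., Jochmans, K., Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K., Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Carlitz, L. (1954). Congruence properties of the polynomials of Hermite, Laguerre and Legendre. \emph{Math. Z.} 59, 474--483.

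Chan, L.K., Mak, T.K. (1985). On the polynomial functional relationship. \emph{J. R. Statist. Soc. B} 47, 510--518.

Cheng, C.-L., Schneeweiss, H. (1998). Polynomial regression with errors in the variables. \emph{J. R. Statist. Soc. B} 60, 189--199.

Dobronyi, C., Gu, J., Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Honor\'e, B.E., Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. \emph{Rev. Econ. Stud.} 92.

Katz, N.M. (1970). Nilpotent connections and the monodromy theorem. \emph{Publ. Math. IH\'ES} 39, 175--232.

Kukush, A., Markovsky, I., Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. \emph{Comput. Statist. Data Anal.} 47, 123--147.

Lindsay, B.G. (1982). Conditional score functions: some optimality results. \emph{Biometrika} 69, 503--512.

Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence.

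Lipshitz, L. (1988). The diagonal of a $D$-finite power series is $D$-finite. \emph{J. Algebra} 113, 373--378.

Nakamura, T. (1990). Corrected score function for errors-in-variables models. \emph{Biometrika} 77, 127--137.

Neyman, J., Scott, E.L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Patriota, A.G., Lemonte, A.J. (2009). Bias correction in a multivariate normal regression model with general parameterization. \emph{Statist. Probab. Lett.} 79, 1655--1662. arXiv:0812.3612.

Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Revoy, P. (1973). Alg\`ebres de Weyl en caract\'eristique $p$. \emph{C. R. Acad. Sci. Paris A} 276, 225--228.

Schennach, S.M., Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108, 177--186.

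Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Tsuchimoto, Y. (2005). Endomorphisms of Weyl algebra and $p$-curvatures. \emph{Osaka J. Math.} 42, 435--452.

Waterman, R.P., Lindsay, B.G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.

Wijsman, R.A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.

Zeilberger, D. (1990). A holonomic systems approach to special functions identities. \emph{J. Comput. Appl. Math.} 32, 321--368.

\endgroup
\end{document}
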